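# The worst-case quantum memory cost of post-quantum models of stochastic processes and transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some stochastic processes have a finite-dimensional linear, or 'post-quantum', model but no finite-dimensional quantum model. We determine, up to constant factors, how many qubits of memory are needed in the worst case to imitate an $r$-dimensional linear model for $L$ steps with constant total variation error. For large $r$, and $L$ at least a fixed polynomial in $r$, the answer is $\Theta(\sqrt r\log L)$. A single explicit stationary process on five letters attains this for all such $L$. The corresponding classical cost is $\Theta(r\log L)$ bits, where the hard process is allowed to depend on $L$. When the model also receives inputs, the quantum saving disappears: for each large $r$ there is a fixed $r$-dimensional transducer that needs $\Theta(r\log L)$ qubits for all sufficiently large $L$.

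## I. Introduction

A model can be simple to write down and yet expensive to build. A short list of real numbers, updated linearly, may summarize everything that the past of a process says about its future. A device that produces the process must instead hold this information in bits or qubits. How large can the gap between these two descriptions be?

Riechers and Elliott [1] compare classical, quantum and post-quantum generators by reducing each to a minimal generalized hidden Markov model (GHMM) [2]. If that GHMM has dimension $r$, they show that every quantum generator has dimension at least $\sqrt r$, and so uses at least $\frac12\log_2 r$ qubits. Quantum memory can outperform classical memory [3,4], but no converse to this bound holds for exact generation. Fanizza, Lumbreras and Winter [5] found processes with $r=3$ and no finite quantum model, and there is a related exact separation for tensor networks [6].

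Any experiment has finite duration and accuracy, so the operational question concerns approximate generation. Truncation methods produce approximate quantum models, with general error guarantees that decay as the inverse logarithm of the dimension [7,8]. On the other side, strong lower bounds are known for positive semidefinite factorizations of matrices from combinatorial optimization [9–11]. Each such matrix is finite, so these bounds do not say how the memory of one fixed process grows with time.

Here we find the worst-case growth law, both for generators and for the input–output setting proposed in Ref. [1]. The main contributions are two quantum lower bounds, Thms. 1 and 4. The remaining results show that these are optimal and compare them with classical memory. Sec. II fixes the framework. Sec. III exhibits a process that needs $\Omega(\sqrt r\log L)$ qubits. Sec. IV shows that no process needs more, while classical generators can need $\Omega(r\log L)$ bits. Sec. V treats inputs.

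## II. Framework

### A. Processes and GHMMs

A process $P$ assigns consistent probabilities to words over a finite alphabet $\mathcal X$. A GHMM represents these as
$$P(x_{0:L})=\boldsymbol\eta_0T^{(x_0)}\cdots T^{(x_{L-1})}\mathbf 1,$$
with real matrices satisfying $\sum_xT^{(x)}\mathbf 1=\mathbf 1$. The *rank* of $P$ is the dimension of its smallest GHMM, denoted $\ell_{\min}$ in Ref. [1]. It bounds the rank of every matrix $(P(ww'))_{w,w'}$. A hidden Markov model (HMM) is a GHMM with non-negative entries, in which $\mathbf 1$ is the all-ones vector.

### B. QHMMs

A quantum hidden Markov model (QHMM) of dimension $d$ has a state $\sigma_0$ on $\mathbb C^d$ and completely positive (CP) maps $A_x$ whose sum preserves the trace. It generates
$$Q(x_{0:L})=\operatorname{tr}[A_{x_{L-1}}\cdots A_{x_0}(\sigma_0)].$$
It is *unifilar* if each $A_x$ has one Kraus operator. Every HMM is a QHMM of the same dimension.

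A model is *clocked* if its maps may depend on the time step. All of our lower bounds hold for clocked models. For $L$ steps, a clocked model becomes an ordinary one at the price of a factor $L$ in dimension.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For distributions, $\|\cdot\|_1$ is the $\ell_1$ norm. We set $e(x)=e^{2\pi ix}$.

### C. Approximate generation

**Definition 1.** $d_q(P,L,\epsilon)$ is the least dimension of a QHMM whose distribution on $\mathcal X^L$ is within total variation distance $\epsilon$ of that of $P$. The quantity $d_c(P,L,\epsilon)$ is defined in the same way for HMMs.

These quantities count memory only, and place no limit on the complexity of the update. Below, $c$, $C$ and $r_0$ are positive absolute constants, which we have not optimized.

The following standard fact lets small discrepancies accumulate.

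**Lemma 1.** *Let $P$ and $Q$ be distributions of $k$ consecutive blocks. Suppose that, after every sequence of earlier blocks possible under both, the two distributions of the next block differ by at least $\delta$ in $\ell_1$ norm. Then $P$ and $Q$ have total variation distance at least $1-e^{-k\delta^2/8}$.*

**Proof.** The overlap $F=\sum\sqrt{PQ}$ and total variation distance $D$ obey $1-F\le D\le\sqrt{1-F^2}$. Each conditional overlap is thus at most $\sqrt{1-\delta^2/4}\le e^{-\delta^2/8}$. Summing out the blocks from last to first gives $F\le e^{-k\delta^2/8}$. ∎

## III. How much quantum memory can a process demand?

**Theorem 1.** *For every $r\ge r_0$ there is a stationary ergodic process $P$ on five letters, of rank at most $r$, with the following property. For every $L\ge r^C$, each QHMM of dimension at most $L^{c\sqrt r}$ has total variation distance at least $1-e^{-\sqrt L}$ from $P$ on words of length $L$.*

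The process is built around the polynomial $z(z-1)$, a familiar obstacle to sum-of-squares representations [9,12]. It is non-negative on the integers, yet its zeros are simple. Quantum probabilities are sums of squared amplitudes, and so favor double zeros. A quantum model can evade this conflict by computing $z$. We make that expensive by taking $z$ to be a difference of inner products.

### A. The process

Fix $n\ge10^6$. The hidden state consists of a mode, *load* or *multiply*, and an integer vector $s=(s_0,a_1,\dots,a_n,z)$ with $s_0=1$. The *reset state* is in load mode with $a=0$ and $z=0$. The letters $0,1,\mathsf s,!,\#$ act as follows.

- In load mode, a bit $x$ sends $a\mapsto(a_2,\dots,a_n,2a_1+xs_0)$.
- In multiply mode, a bit $x$ sends $z\mapsto z+xa_1$, and then $a\mapsto(a_2,\dots,a_n,2a_1)$.
- The letter $\mathsf s$ switches mode. When leaving multiply mode, it also sends $a\mapsto0$ and $z\mapsto-z$.
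- The letters $!$ and $\#$ return to the reset state.

Define
$$\|s\|^2=s_0^2+n^{-2}\sum_{i=1}^n4^{-i/n}a_i^2+n^{-4}z^2 .$$
Writing $s'$ for the updated vector, the emission probabilities are
$$\Pr(x)=\frac{e^{-12/n}}2\frac{\|s'\|^2}{\|s\|^2},\qquad \Pr(\mathsf s)=\frac1n\frac{\|s'\|^2}{\|s\|^2},\qquad \Pr(!)=\frac{z(z-s_0)}{2n^5\|s\|^2}. \tag{1}$$
The letter $\#$ takes the remaining probability.

These probabilities are valid. The shift-and-double map has norm $2^{1/n}\le1+1/n$, and the term containing $x$ has norm at most $2/n$. Hence the two bits together have probability at most $e^{-6/n}\le1-3/n$. Switching does not increase the norm, and $0\le z(z-1)\le2z^2$ on the integers. So $\mathsf s$ and $!$ each have probability in $[0,1/n]$, and
$$\Pr(\#)\ge1/n\quad\text{in every state.} \tag{2}$$

By Eq. (2), the chain on reachable states is irreducible, aperiodic and positive recurrent. Let $P$ be its stationary output process, which is ergodic.

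Represent a state by the bounded matrix $ss^\top/\|s\|^2$, placed in one of two copies of the symmetric matrices according to the mode. For each letter, its probability times the new representative is linear in the old representative. This gives a GHMM, so $P$ has rank at most $(n+2)(n+3)$.

### B. The obstruction

Write $[R]=\{0,\dots,R-1\}$. The following is proved in App. A.

**Proposition 1.** *Let $R=\Lambda^3\ge n\ge10^6$, with $\Lambda$ an integer, and let $R^{-81}\le\lambda\le R^{-6}$. For $a,b,a',b'\in[R]^n$, put*
$$\mathsf P(a,b,a',b')=\lambda R^{-4n}z(z-1),\qquad z=a\cdot b-a'\cdot b'.$$
*Let $\rho$ be a state of dimension $d\le R^{n/50}$. For $i=1,\dots,4$, let $(\Phi^{(i)}_x)_{x\in[R]^n}$ be CP maps on this system with trace non-increasing sum. Then*
$$\mathsf Q(a,b,a',b')=\operatorname{tr}\big[\Phi^{(4)}_{b'}\Phi^{(3)}_{a'}\Phi^{(2)}_{b}\Phi^{(1)}_{a}(\rho)\big]$$
*satisfies $\|\mathsf P-\mathsf Q\|_1>R^{-400}$.*

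**Proof of Thm. 1.** Take $n=\lfloor\sqrt r\rfloor-3$ and $L\ge(8n)^{2000}$. Let $R=2^m$ be the largest power of $8$ with $R^{2000}\le L$. Then $R\ge n$ and $R\ge L^{1/4000}$.

Consider the words
$$\#\ \mathbf a\ \mathsf s\ \mathbf b\ \mathsf s\ \mathbf a'\ \mathsf s\ \mathbf b'\ \mathsf s\ !\,,$$
in which each bold string has $nm$ bits. The string $\mathbf a$ loads a vector $a\in[R]^n$, most significant digits first. The string $\mathbf b$ encodes $b\in[R]^n$, least significant digits first, and adds $a\cdot b$ to $z$. Just before the last letter, $z=a\cdot b-a'\cdot b'$.

The norms in Eq. (1) telescope. After any history $w$, these words therefore have probabilities $\mathsf P$, with
$$\lambda=P(\#|w)\,e^{-48m}/(2n^9).$$
By Eq. (2), $\lambda$ lies in $[R^{-81},R^{-6}]$. A QHMM conditioned on $w$ gives the same words probabilities of the form $\mathsf Q$.

If $d\le R^{n/50}$, Prop. 1 shows that Lemma 1 applies with $\delta=R^{-400}$ to blocks of length $4nm+6\le R^2$. There are $k\ge L/R^3$ complete blocks, and $k\delta^2/8\ge LR^{-804}\ge\sqrt L$. Finally, $R^{n/50}\ge L^{c\sqrt r}$. ∎

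## IV. Bounding the cost from above

### A. Quantum generators

The square root in Thm. 1 cannot be improved.

**Theorem 2.** *Let $P$ have rank at most $r$, and let $0<\epsilon<1$. For every $L\ge1$,*
$$d_q(P,L,\epsilon)\le(6rL/\epsilon)^{11\lceil\sqrt r\rceil}.$$
*A unifilar QHMM achieves this bound.*

As in Ref. [7], we truncate the quantum sample $\sum_w\sqrt{P(w)}\,|w\rangle$. The estimate needed at each cut is proved in App. B.

**Proposition 2.** *Let $P(a,b)$ be a finite joint distribution whose matrix has rank at most $r$, and let $0<\delta\le1$. The matrix $(\sqrt{P(a,b)})$ is within Frobenius distance $\delta$ of a matrix of rank at most $(6r/\delta)^{10\lceil\sqrt r\rceil}$.*

Barvinok [13] also approximated entrywise square roots to obtain semidefinite factorizations. The square root of the rank is familiar from Lovett's communication bound [14].

**Proof of Thm. 2.** We use the standard truncation and sequential generation of matrix product states [15,16]. Let $\psi$ be the quantum sample of length $L$, and let $N$ be the rank bound of Prop. 2 with $\delta=\epsilon/L$.

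For each $1\le t<L$ there is a projector $\Pi_t$ on the first $t$ sites, of rank at most $N$, with $\|\psi-\Pi_t\psi\|\le\delta$. Set $\psi'=\Pi_1\cdots\Pi_{L-1}\psi$. Telescoping gives $\|\psi-\psi'\|\le\epsilon$.

The projectors applied after $\Pi_t$ act to the left of cut $t$. Hence $\psi'$ has Schmidt rank at most $N$ at every cut. After normalization, its trace distance from $\psi$ equals the distance from $\psi$ to the line $\mathbb C\psi'$, which is at most $\epsilon$.

Let $S_t$ be the span of the vectors $(\langle w|\otimes I)\psi'$ with $|w|=t$, so that $\dim S_t\le N$. The operators $K_x=\langle x|\otimes I$ map $S_t$ to $S_{t+1}$ and satisfy $\sum_xK_x^\dagger K_x=I$. Identify the lines $S_L$ and $S_0$. The $K_x$ then define a unifilar QHMM on $\bigoplus_{t<L}S_t$, of dimension at most $LN$, which samples from the normalized $\psi'$. ∎

### B. Classical generators

**Theorem 3.** *Every process of rank at most $r$ has $d_c(P,L,\epsilon)\le L(3L/\epsilon)^r$ for $0<\epsilon<1$. For each $r\ge r_0$ and $L\ge r^C$, some stationary process of rank at most $r$ has $d_c(P,L,\frac12)\ge L^{cr}$. This process and its alphabet depend on $L$.*

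**Proof.** The upper bound is a standard discretization. At time $t$, the conditional distributions of the remaining $L-t$ symbols are unit vectors in a subspace of $\ell_1$ of dimension at most $r$. Put $\delta=\epsilon/L$. By comparing volumes, a maximal $\delta$-separated set of them has at most $(3/\delta)^r$ members.

A clocked model stores one member, emits a symbol from it, conditions on that symbol, and rounds to the nearest member for the next time. Each rounding changes the final distribution by at most $\delta$ in $\ell_1$ norm.

The lower bound is proved in App. C. ∎

**Corollary 1.** *For $r\ge r_0$, $L\ge r^C$ and $1/L\le\epsilon\le1/2$,*
$$\max_P\log d_q(P,L,\epsilon)=\Theta(\sqrt r\log L),\qquad \max_P\log d_c(P,L,\epsilon)=\Theta(r\log L),$$
*where the maxima run over processes of rank at most $r$ on finite alphabets.*

The bound $d\ge\sqrt r$ suggests a quadratic quantum advantage in dimension, which Ref. [1] shows is not always realized. Cor. 1 gives a worst-case advantage in the *number of qubits*, quadratic in its dependence on $r$.

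## V. Does the saving survive inputs?

A transducer receives an input $i$ before each output $x$ [17,18]. Its linear model has matrices $T^{(x|i)}$ with $\sum_xT^{(x|i)}\mathbf 1=\mathbf 1$ for every $i$, and its rank is again the least dimension of such a model. A classical or quantum model has one instrument for each input. We define $d_c$ and $d_q$ by requiring error at most $\epsilon$ for every input word of length $L$.

**Theorem 4.** *Every transducer $P$ of rank at most $r$ satisfies*
$$d_q(P,L,\epsilon)\le d_c(P,L,\epsilon)\le L(3L/\epsilon)^r\qquad(0<\epsilon<1).$$
*For every $r\ge r_0$ there is a transducer of rank at most $r$, with $O(r)$ input letters and binary output, such that*
$$d_q(P,L,\tfrac12)\ge L^{cr}$$
*for all $L$ sufficiently large in terms of $r$.*

**Proof.** For the upper bound, repeat the discretization in Thm. 3, using as norm the maximum over input words of the $\ell_1$ norm over outputs. The lower bound is proved in App. D. ∎

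For this transducer, rounding the linear model and storing the result in bits is optimal up to a constant factor, even among quantum implementations.

## VI. Conclusion

We have found the worst-case memory needed to imitate a post-quantum model over a long run. An $r$-dimensional linear generator can require order $\sqrt r\log L$ qubits, and an $r$-dimensional transducer order $r\log L$ qubits. Both are exponentially larger than the $\frac12\log_2r$ qubits certified by rank alone, and both diverge with the running time. This quantifies how compact the post-quantum representations found in neural networks [19] can be in principle, although our examples are constructed to be hard.

The results also have a tensor-network reading. A locally purified matrix product state with open boundaries, put in canonical form and measured, is a clocked QHMM. Thms. 1 and 2 therefore determine, up to a constant in the exponent, the worst-case bond dimension needed to purify a diagonal matrix product density operator to constant trace distance, in the same range of $r$ and $L$.

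Our constants are poor, and the optimal exponents at small rank remain to be found. We also leave open whether a single process, independent of $L$, can require $\Omega(r\log L)$ classical bits.

## Appendix A: Proof of Proposition 1

Put $\eta=R^{-400}$ and suppose that $\|\mathsf P-\mathsf Q\|_1\le\eta$. We show that the model depends on each inner product essentially only through frequencies near simple fractions. On such functions there is an operator obeying the Leibniz rule. Positivity then forces a double zero at $z=0$, which $\mathsf P$ lacks.

### 1. Removing heavy symbols

Since $\sum_x\operatorname{tr}\Phi_x^{(i)}(I)\le d$, at most a fraction $\eta$ of the symbols at each site have $\operatorname{tr}\Phi^{(i)}_x(I)>d/(\eta R^n)$. Replace their maps by zero. We have $|z|<R^3$, and hence $\mathsf P\le R^{-4n}$. The modified model therefore has $\|\mathsf P-\mathsf Q\|_1\le5\eta$.

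Define
$$\rho_{ab}=\Phi^{(2)}_b\Phi^{(1)}_a(\rho),\qquad E_{a'b'}=\Phi^{(3)\dagger}_{a'}\Phi^{(4)\dagger}_{b'}(I).$$
For a CP map and $X\ge0$, one has $\operatorname{tr}\Phi(X)\le\operatorname{tr}\Phi(I)\operatorname{tr}X$. So both $\rho_{ab}$ and $E_{a'b'}$ have trace at most $(d/\eta)^2R^{-2n}$.

For integers $u$ and $v$, set
$$A(u)=\sum_{a\cdot b=u}\rho_{ab},\qquad B(v)=\sum_{a'\cdot b'=v}E_{a'b'}.$$
These are positive, with $\sum_u\operatorname{tr}A(u)\le1$ and $\sum_vB(v)\le I$. Let $p$ be the distribution of $a\cdot b$ for uniform $a,b$. Then
$$\sum_{u,v}\big|\operatorname{tr}[A(u)B(v)]-\lambda p(u)p(v)(u-v)(u-v-1)\big|\le5\eta. \tag{A1}$$

### 2. Frequencies visible to a small memory

As in the circle method, call $\alpha\in\mathbb R/\mathbb Z$ *major* if it is within $\Lambda^{-5}$ of a fraction with denominator at most $\Lambda$, and *minor* otherwise.

We use the large sieve inequality [20]: if the points $x_i\in\mathbb R/\mathbb Z$ are $\delta$-separated, then the matrix $(e(x_ib))_{i,\,b\in[R]}$ has squared norm at most $R+1/\delta$.

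Let $\alpha$ be minor. Dirichlet's theorem gives a reduced fraction $j/q$ with $\Lambda<q\le\Lambda^5$ and $|\alpha-j/q|\le q^{-2}$. As the integer $a$ ranges over an interval of length $q/2$, the points $\alpha a$ are $1/(2q)$-separated. Splitting $[R]$ into such intervals gives
$$\big\|(e(-\alpha ab))_{a,b\in[R]}\big\|^2\le(2R/q+1)(R+2q)\le9R^2/\Lambda .$$
Since $\Lambda\ge81$, the $n$-th tensor power of this matrix has norm at most $R^{n-n/12}$.

Suppose that $F(a,b)$, indexed by $[R]^n\times[R]^n$, has rank at most $k$ and entries of modulus at most $\kappa R^{-2n}$. Its trace norm is then at most $\sqrt k\,\kappa R^{-n}$, so
$$\Big|\sum_{a,b}F(a,b)\,e(-\alpha\,a\cdot b)\Big|\le\sqrt k\,\kappa R^{-n/12}. \tag{A2}$$

Write $\hat A(\alpha)=\sum_uA(u)e(-\alpha u)$, and similarly for other functions. For $\|Y\|\le1$, the matrices $\operatorname{tr}[Y\rho_{ab}]$ and $\operatorname{tr}[YE_{ab}]$ have rank at most $d^2$, and we may take $\kappa=(d/\eta)^2$. Maximizing Eq. (A2) over $Y$ yields
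$$\|\hat A(\alpha)\|_1,\ \|\hat B(\alpha)\|_1\le d^3\eta^{-2}R^{-n/12}\le\eta\qquad(\alpha\text{ minor}). \tag{A3}$$
For every $\alpha$ we also have $\|\hat A(\alpha)\|_1\le1$ and, by Cauchy–Schwarz, $\|\hat B(\alpha)\|\le1$.

### 3. An approximate derivative

Let $\psi(\alpha)$ be $\alpha$ minus the nearest fraction with denominator at most $\Lambda^2$. This function is periodic, and $|\psi|\le1/2$. Distinct fractions of this kind are at least $\Lambda^{-4}$ apart. Hence
$$\psi(\alpha+\alpha')=\psi(\alpha)+\psi(\alpha')\quad\text{for major }\alpha,\alpha',$$
and every discontinuity of $\psi$ is minor.

For finitely supported $F$, define
$$\mathcal DF(v)=\int_0^1\psi(\alpha)\hat F(\alpha)e(\alpha v)\,d\alpha .$$
In any norm, $\|\mathcal DF(v)\|\le\frac12\sum_u\|F(u)\|$. Also $\|\mathcal DB(v)\|\le\frac12$.

Let $AB$ denote the pointwise product. At $v$, the quantity $\mathcal D(AB)-(\mathcal DA)B-A\,\mathcal DB$ equals
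$$\iint\big[\psi(\alpha+\alpha')-\psi(\alpha)-\psi(\alpha')\big]\hat A(\alpha)\hat B(\alpha')\,e((\alpha+\alpha')v)\,d\alpha\,d\alpha'.$$
The integrand vanishes unless one frequency is minor. By Eq. (A3),
$$\big\|\big(\mathcal D(AB)-(\mathcal DA)B-A\,\mathcal DB\big)(v)\big\|_1\le\tfrac32\eta. \tag{A4}$$

Fix $v$ with $p(v)\ge R^{-3}$, which exists because $p$ is supported on at most $R^3$ integers. Put $X=\mathcal DA(v)$ and $B_0=B(v)$. We estimate $\operatorname{tr}[B_0X]$ in two ways.

### 4. Positivity makes the derivative small

Eq. (A1) gives $\sum_u\operatorname{tr}[A(u)B(u)]\le5\eta$. For $A\ge0$ and $0\le B\le I$,
$$\|AB\|_1\le\|A^{1/2}\|_F\|A^{1/2}B\|_F\le\sqrt{\operatorname{tr}A\,\operatorname{tr}AB}.$$
Hence $\sum_u\|A(u)B(u)\|_1\le\sqrt{5\eta}$. Multiplying Eq. (A4) on the left by $B_0$, we obtain
$$\|B_0XB_0\|_1\le\|\mathcal D(AB)(v)\|_1+\|B_0A(v)\|_1\|\mathcal DB(v)\|+\tfrac32\eta\le3\sqrt\eta .$$

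For $\theta>0$, write $B_0=B_0(B_0+\theta)^{-1}B_0+\theta B_0(B_0+\theta)^{-1}$. Taking $\theta=\eta^{1/4}$ gives
$$|\operatorname{tr}[B_0X]|\le\theta^{-1}\|B_0XB_0\|_1+\theta\|X\|_1\le4R^{-100}. \tag{A5}$$

### 5. The simple zero makes it large

Let $G(u)=\lambda p(u)p(v)(u-v)(u-v-1)$. By Eq. (A1),
$$|\operatorname{tr}[B_0X]-\mathcal DG(v)|\le\tfrac52\eta.$$
Set $h_j(\alpha)=\sum_up(u)(u-v)^je(-\alpha(u-v))$. Then
$$\mathcal DG(v)=\lambda p(v)\int_0^1\psi\,(h_2-h_1),\qquad h_j'=-2\pi i\,h_{j+1}.$$

Between its discontinuities $\psi$ has slope one. Its jumps are downward, so by periodicity their sizes $\omega_\zeta$ sum to one. Integration by parts gives
$$2\pi i\int_0^1\psi\,h_{j+1}=\int_0^1h_j-\sum_\zeta\omega_\zeta h_j(\zeta),$$
where $\zeta$ runs over the discontinuities.

These points are minor. Applying Eq. (A2) with $k\le n+1$ and $\kappa\le R^3$ shows that $|h_0(\zeta)|,|h_1(\zeta)|\le\eta$. Since $\int h_0=p(v)$ and $\int h_1=0$,
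$$|\mathcal DG(v)|\ge\lambda p(v)\,\frac{p(v)-2\eta}{2\pi}\ge R^{-87}/7 .$$
This contradicts Eq. (A5). ∎

## Appendix B: Proof of Proposition 2

### 1. Normalization

Assume that the rank is exactly $r$, and delete zero rows and columns. Let $\nu$ be the marginal of $a$. Among the rows $P(\cdot|a)$, choose a basis $P(\cdot|a_1),\dots,P(\cdot|a_r)$ of maximal volume. By Cramer's rule, each row has a coordinate vector $s_a\in[-1,1]^r$. Put
$$\mu(b)=\frac1r\sum_iP(b|a_i),\qquad f_b=\Big(\frac{P(b|a_i)}{r\mu(b)}\Big)_{i=1}^r,\qquad k(a,b)=s_a\cdot f_b .$$
Each $f_b$ is a probability vector, $0\le k\le1$, and $P(a,b)=r\,k(a,b)\nu(a)\mu(b)$. In this appendix, norms of a function $G(a,b)$ refer to the matrix $(\sqrt{\nu(a)}\,G(a,b)\sqrt{\mu(b)})$.

The vectors $f_b$ generate a cone $K\subseteq\mathbb R^r_{\ge0}$ with non-empty interior. We use its Koszul–Vinberg characteristic function [21],
$$\varphi(w)=\int_Ke^{-w\cdot f}\,df.$$
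Let $w_0=(1,\dots,1)$. On $K$ we have $0\le s_a\cdot f\le w_0\cdot f$. If $w$ is $w_0$ plus $j$ vectors of the form $ts_a$, with $t>0$, it follows that
$$(1+jt)^{-r}\varphi(w_0)\le\varphi(w)\le\varphi(w_0)<\infty. \tag{B1}$$

Set $J=\lceil\sqrt r\rceil$, $T=16r/\delta^2$ and $H=\lceil2JT\rceil$. Then $H\le(6r/\delta)^2$.

### 2. The exponential kernel

We claim that for $0<t\le T$, the function $e^{-tk}$ is within Frobenius distance $\sqrt2/H$ of a function with trace norm at most $Z=H^{(5J-3)/2}$.

Call $a$ *new at* $w$ if $\varphi(w+ts_a)<H^{-J}\varphi(w)$. Call $a$ *close to* $b$ if $tk(a,b)\le\ln H$.

Draw a list of $H^3$ independent rows from $\nu$. For each $b$, start at $w=w_0$ and scan the list, adding $ts_a$ to $w$ whenever $a$ is close to $b$ and new at $w$. There are at most $J-1$ additions, because $J$ additions would give $\varphi(w)<H^{-J^2}\varphi(w_0)$, contrary to Eq. (B1).

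Now average as in online-to-batch conversion [22]. For $b\sim\mu$, some position in the list causes an addition with probability at most $J/H^3\le H^{-2}$. Fix the earlier entries so that this bound still holds, and let $w_b$ be the vector reached just before that position. Then
$$(\nu\times\mu)\{(a,b):a\text{ is close to }b\text{ and new at }w_b\}\le H^{-2}.$$
The vector $w_b$ takes at most $H^{3(J-1)}$ values, and $e^{w_b\cdot f_b}\le eH^{J-1}\le H^J$.

Let $G(a,b)$ be zero if $a$ is new at $w_b$, and $e^{-tk(a,b)}$ otherwise. Pairs that are not close have $e^{-tk}<1/H$. Hence $\|G-e^{-tk}\|_F^2\le2H^{-2}$.

Fix a value $w$ of $w_b$. For $g\in K$, define
$$\alpha_a(g)=\frac{e^{-(w/2+ts_a)\cdot g}}{\varphi(w+ts_a)},\qquad \beta_b(g)=e^{w\cdot f_b-w\cdot g/2}\,\mathbb 1[g\in f_b+K].$$
Since $f_b+K\subseteq K$, translating the integral shows that $\int_K\alpha_a\beta_b=e^{-tk(a,b)}$. If $w_b=w$ and $a$ is not new at $w$, then
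$$\int_K\alpha_a^2\le\frac1{\varphi(w+ts_a)}\le\frac{H^J}{\varphi(w)},\qquad \int_K\beta_b^2=e^{w\cdot f_b}\varphi(w)\le H^J\varphi(w).$$
The columns of $G$ with $w_b=w$ thus have trace norm at most $H^J\sqrt{\mu\{b:w_b=w\}}$. Summing over $w$ with Cauchy–Schwarz proves the claim.

### 3. The square root

We have
$$\sqrt k=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tk})\,t^{-3/2}\,dt .$$
The ranges $t<1/T$ and $t>T$ each contribute at most $1/\sqrt{\pi T}$. The remaining range has total weight at most $\sqrt{T/\pi}$.

The functions within a given distance of a trace-norm ball form a closed convex set, so the claim can be integrated over $t$. It follows that $\sqrt{rk}$ is within $3\sqrt{r/(\pi T)}\le\delta/2$ of a function with trace norm at most
$$\sqrt{rT/\pi}\,(1+Z)\le\sqrt{rT}\,Z .$$
Keeping the largest $N=H^{5J}$ singular values of that function incurs squared error at most $rTZ^2/N=rT/H^3\le\delta^2/4$. ∎

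## Appendix C: Example: A classically expensive process

This example uses the loss of precision in a classical memory under repeated rotations, as in Galvão and Hardy [23].

Put $n=r-1\ge22$, $T=\lfloor L^{1/10}\rfloor\ge(8n)^4$ and $h=T^{-1/4}$. The hidden state is a unit vector $v\in\mathbb R^n$.

- With probability $1-1/T$, the process draws a Haar-random orthogonal matrix, rounds it to an element $g$ of a fixed finite $h$-net of $O(n)$, emits $g$, and sends $v\mapsto gv$.
- Otherwise, it emits a sign $\varsigma=\pm1$ with probability $(1\pm v\cdot e_1)/2$, and resets $v$ to $e_1$.

The vector $(1,v)$ gives a GHMM of dimension $r$. The resets give a stationary version.

Suppose that an HMM has $N\le T^{n/20}$ states. Suppose also that, after some history, it reproduces the next $T+2$ symbols to within $T^{-4}/8$ in $\ell_1$ norm.

Condition both distributions on the pattern 'sign, $T$ matrices, sign'. The true probability of this pattern is at least $1/(4T^2)$, so the conditioned distributions differ by at most $T^{-2}$ in $\ell_1$ norm. The pattern constrains each position separately, so conditioning preserves the Markov property of the model.

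Put $v_t=g_t\cdots g_1e_1$, and let $\varsigma$ be the last sign. In the true process, $v_T$ is within $h$ of a uniform unit vector. Therefore
$$\mathbb E[\varsigma\,v_T\cdot e_1]=\mathbb E[(v_T\cdot e_1)^2]\ge1/n-2h\ge3/(4n). \tag{C1}$$

In the conditioned model, let $S_t$ be the hidden state after $t$ matrices. Write $\mathbb E[v_t|S_t]=m_tu_t$, with $m_t\in[0,1]$ and $u_t$ a unit vector determined by $S_t$. The Markov property gives
$$\mathbb E\,m_t=\mathbb E[u_t\cdot v_t]=\mathbb E[m_{t-1}\,u_t\cdot g_tu_{t-1}].$$

For fixed unit vectors $u,u'$, the true probability of $|gu-u'|\le h$ is at most the measure of a cap of radius $2h$. This is at most $(2h)^{n-1}\le T^{-(n-1)/5}$. A union bound over the $N^2$ pairs of states shows that, in the model, $|g_tu_{t-1}-u_t|\le h$ has probability at most $2T^{-2}$. Thus
$$\mathbb E\,m_t\le(1-h^2/2)\,\mathbb E\,m_{t-1}+2T^{-2}.$$

Given $S_T$, the last sign is independent of $v_T$. The model therefore has
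$$\mathbb E[\varsigma\,v_T\cdot e_1]\le\mathbb E\,m_T\le e^{-\sqrt T/2}+2/T<3/(4n)-T^{-2},$$
contradicting Eq. (C1).

Lemma 1 now applies with $\delta=T^{-4}/8$ and at least $T^9/2$ blocks. It gives total variation distance greater than $1/2$. Hence $d_c(P,L,\frac12)>T^{n/20}\ge L^{cr}$. ∎

## Appendix D: Example: A transducer with no quantum saving

The strategy is to turn a small quantum model into a sum-of-squares representation near a zero of a non-negative form. Scheiderer [24] used obstructions of this kind to rule out exact semidefinite representations. We rely on two published results.

**Parity lower bound [25,26].** There is a constant $\kappa>0$ such that, for every large $n$, the following exist: an unsatisfiable system of $O(n)$ parity equations, each in three of the variables $y\in\{0,1\}^n$; and a linear functional $\tilde{\mathbb E}$ on real functions of $y$. The functional has $\tilde{\mathbb E}1=1$, vanishes on the indicator of violating any given equation, and satisfies $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le t:=\lfloor\kappa n\rfloor$.

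**Solovay–Kitaev theorem [27].** Let $\mathcal G\subset SU(2)$ be finite, closed under inverses, and generate a dense subgroup. Every element of $SU(2)$ is within $\eta$ of a product of $O(\log^4(1/\eta))$ elements of $\mathcal G$.

Fix such a set $\mathcal G$ containing the identity, and take $n$ large enough that $t\ge24$. Constants in $O_n(\cdot)$ may depend on $n$.

### 1. The transducer

Let $f(y)$ be the multilinear cubic that equals the number of violated equations minus $\frac12$. Then $f\ge\frac12$ on the cube, while $\tilde{\mathbb E}f=-\frac12$.

On the closed set $\{y\in\mathbb R^n:f(y)\le0\}$, the ratio $|f|/\sum_iy_i^2(1-y_i)^2$ is continuous and tends to zero at infinity. It is therefore bounded by some $K$. For small enough $\lambda>0$, the quartic form
$$F(z_0,z)=\lambda\Big[z_0^4f(z/z_0)+K\sum_{i=1}^nz_i^2(z_0-z_i)^2\Big]$$
takes values in $[0,1]$ on $[-1,1]^{n+1}$. It has $O(n)$ monomials.

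The hidden state is $g=(g_0,\dots,g_n)\in G=SU(2)^{n+1}$, initially the identity. Put $z_i=\operatorname{Im}(g_i)_{11}$.

- An input $(\gamma,i)$, with $\gamma\in\mathcal G$, sends $g_i\mapsto\gamma g_i$ and gives output $0$.
- The input *read* gives output $1$ with probability $F$, gives $0$ otherwise, and resets the state.

The left translates of $z_i$ lie in a four-dimensional space, so those of each quartic monomial span at most $4^4$ dimensions. The constants and the translates of $F$ therefore span a space of dimension $O(n)$. Evaluation at $g$, viewed as a functional on this space, gives a linear model. We may thus take $n=\Theta(r)$ and have rank at most $r$.

### 2. A random trial

Let $M=\lfloor L^{1/15}\rfloor$, and consider a quantum model of dimension $d\le M^{t/36}$. Embed $\mathbb Z_M^{n+1}$ in $G$ by sending each coordinate $u$ to $\operatorname{diag}(e(u/M),e(-u/M))$.

A trial proceeds as follows.

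1. Choose $y\in\{0,1\}^n$ uniformly.
2. Choose $u_1,\dots,u_M\in\mathbb Z_M^{n+1}$ uniformly, subject to having sum $(1,y)$.
3. Independently write each $u_j$ as a product of three elements of $G$, two of them independent and Haar-random.
4. Feed in these $3M$ elements in order, and then *read*. Each element is compiled to accuracy $M^{-7}$, by a fixed measurable rule, into a word of fixed length $O_n(\log^4M)$.

For large $M$ the trial has length at most $M^2$. With $h=\sin(2\pi/M)$, the true probability of a final $1$, given $y$, is
$$\lambda h^4f(y)+O_n(M^{-6}). \tag{D1}$$

In the model, after any history, this probability has the form
$$q(y)=\mathbb E_u\operatorname{tr}\big[E\,\Theta_M(u_M)\cdots\Theta_1(u_1)(\rho)\big].$$
Here $\rho$ is a state and $0\le E\le I$. The map $\Theta_j(u_j)$ is the channel for the $j$-th triple, averaged over its factorizations and summed over intermediate outputs.

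### 3. Each channel is locally of low degree

Fix $j$, and let $C(u)$ be the Choi matrix of $\Theta_j(u)$. It is positive, with size $d^2$ and trace $d$. Each entry is a sum of $d^4$ triple convolutions $\phi=\phi_3*\phi_2*\phi_1$ of functions on $G$ bounded by one.

Expand $\phi(u)=\sum_\tau d_\tau\operatorname{tr}[X_\tau\tau(u)]$ over irreducible representations, where $X_\tau$ is a product of three Fourier coefficients. We argue as for quasirandom groups [28]. Plancherel's identity bounds the norm of the middle coefficient by $d_\tau^{-1/2}$. Cauchy–Schwarz on the other two then gives
$$\sum_\tau d_\tau^{3/2}\|X_\tau\|_1\le1 .$$

Write $u+y$ for $u+(0,y)$. The representation $\tau$ is a tensor product of representations of $SU(2)$, of dimensions $m_i$. On our subgroup it is diagonal, with entries $e(\xi\cdot u/M)$ where $|\xi_i|<m_i$. The Walsh coefficient of $y\mapsto\tau(u+y)$ on a set $U$ therefore has norm at most
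$$\min\{1,\,d_\tau(\pi/M)^{|U|}\}\le d_\tau^{1/2}(\pi/M)^{|U|/2}.$$

So the corresponding coefficient of $\phi(u+y)$ is at most $(\pi/M)^{|U|/2}$ in modulus. Discarding the sets with $|U|>t$ gives, for each $u$, a Hermitian matrix polynomial $\tilde C_u(y)$ of degree at most $t$ with
$$\|C(u+y)-\tilde C_u(y)\|=O_n(d^6M^{-t/2}). \tag{D2}$$

### 4. Extracting a sum of squares

Choose $W\ge1$, depending only on $n$, such that
$$(e^{2n/W}-1)\,\|f\|_\infty\,\|\tilde{\mathbb E}\|\le\tfrac14, \tag{D3}$$
where the norms are the supremum norm on the cube and its dual.

Let $\omega(v)\propto e^{-|v|/W}$ be a probability distribution on $\mathbb Z_M^{n+1}$, where $|v|$ is the sum of the circular distances of the coordinates from zero. Then $\omega(0)\ge(3W)^{-n-1}$. Define
$$S_v=\frac I{2d}+\sum_u\omega(u-v)C(u),\qquad \Gamma(u)=\sum_v\omega(u-v)^2\,C(u)S_v^{-1}C(u).$$

If $0\le X\le S$, then $XS^{-1}X\le X$. Applying this with $X=\omega(u-v)C(u)$ gives $0\le\Gamma(u)\le C(u)$. Thus $\Theta_j=\Gamma_j+\Delta_j$, where $\Gamma_j(u)$ has Choi matrix $\Gamma(u)$ and both parts are CP.

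The part $\Gamma_j$ carries a fraction of the trace that is bounded below independently of $d$ and $M$. To see this, keep only the term $v=u$ and use $CS^{-1}C\ge2C-S$. For uniform $u$, this gives
$$\mathbb E_u\Gamma(u)\ge\omega(0)^2\Big(\mathbb E_uC(u)-\frac I{2d}\Big).$$
Hence, with $p=(3W)^{-2n-2}/2$,
$$\operatorname{tr}\big[\mathbb E_u\Delta_j(u)(X)\big]\le(1-p)\operatorname{tr}X\qquad(X\ge0). \tag{D4}$$

Next, fix $u$, a subnormalized state $\rho'$ and an effect $E'$. Put $Y=\rho'^\top\otimes E'$, and consider
$$g(y)=\operatorname{tr}[E'\,\Gamma_j(u+y)(\rho')]=\operatorname{tr}[Y\,\Gamma(u+y)].$$
Replacing $\omega(u+y-v)$ by $\omega(u-v)$ changes each non-negative term by a factor between $e^{-2n/W}$ and $e^{2n/W}$. Then replace $C(u+y)$ by $\tilde C_u(y)$. Since $\operatorname{tr}Y\le d$, $\|S_v^{-1}\|\le2d$ and $\|C\|\le d$, Eq. (D2) bounds the additional error by $O_n(d^9M^{-t/2})=O_n(M^{-6})$.

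The resulting function is
$$\sigma_g(y)=\sum_v\omega(u-v)^2\,\big\|S_v^{-1/2}\tilde C_u(y)Y^{1/2}\big\|_F^2 .$$
It is a sum of squares of real polynomials of degree at most $t$, and
$$|g-\sigma_g|\le(e^{2n/W}-1)\,g+O_n(M^{-6}). \tag{D5}$$

### 5. The contradiction

Expand according to the first occurrence of a $\Gamma_j$:
$$\Theta_M\cdots\Theta_1=\sum_{j=1}^M\Theta_M\cdots\Theta_{j+1}\Gamma_j\Delta_{j-1}\cdots\Delta_1+\Delta_M\cdots\Delta_1 .$$
Any $M-1$ of the $u_j$ are independent and uniform, whatever the value of $y$. By Eq. (D4), the last term contributes at most $(1-p)^{M-1}$ to $q(y)$.

In the $j$-th term, condition on all the $u_l$ with $l\ne j$. Then $u_j=u+y$ for a fixed $u$, and Eq. (D5) applies. All terms are non-negative. Averaging and summing therefore gives a function $\sigma$ with $\tilde{\mathbb E}\sigma\ge0$ and
$$|q-\sigma|\le(e^{2n/W}-1)\,q+O_n(M^{-5}).$$

Suppose that $\|q-\lambda h^4f\|_\infty\le M^{-5}$. Divide by $\lambda h^4$, which has order $M^{-4}$, and apply $\tilde{\mathbb E}$. By Eq. (D3),
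$$-\tfrac12=\tilde{\mathbb E}f\ge-\tfrac14-O_n(1/M).$$
This is false once $M$ is large in terms of $n$.

By Eq. (D1), the model and the transducer thus differ by at least $M^{-5}/2$ for some $y$. After every history, their joint distributions of $y$, inputs and outputs in the next trial differ by at least $2^{-n-1}M^{-5}\ge M^{-6}$ in $\ell_1$ norm.

Run $M^{13}$ trials with independently chosen inputs, and pad to length $L$. Lemma 1 gives joint total variation distance at least $1-e^{-M/8}>1/2$. This distance is the average, over input words, of the distance between the output distributions. Some input word therefore has error greater than $1/2$. Hence
$$d_q(P,L,\tfrac12)>M^{t/36}\ge L^{cr}.\qquad∎$$
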